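# Alphabet-Independent Compression of Interactive Quantum Communication using Information Observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior-free compression by the method of types takes effect only when the number of copies of a protocol exceeds the number of its possible inputs. We ask how many copies are really needed. Consider an $r$-message quantum protocol with classical inputs, communication $q$ and prior-free quantum information cost $I$. We show that $n$ copies can be simulated with error $\varepsilon$ on every input using
$$nI+O\!\Big(\frac r\varepsilon\big(\sqrt{nI\tilde q}+\tilde q\big)\Big)\ \text{ qubits},\qquad \tilde q=q+r\log(2n+2).$$
The simulation uses arbitrary shared entanglement, variable message lengths and $O(\log n)$ extra messages. The bound does not depend on the input alphabets or the workspaces, and it extends to $n$ different protocols. For fixed $r$, small fixed $\varepsilon$, large $q$, $I\le (q-1)/4$ and $q/I\le n\le 2^q$, the second-order term is optimal up to a constant factor in the worst case over protocols. The proof replaces the joint type by one positive observable per message, and bounds the fluctuations of that observable in terms of its mean.

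## 1 Introduction

A communication protocol can often be made cheaper by running it on many inputs at once. For quantum protocols with classical inputs, Desruisseaux, Ducharme, Padda and Touchette [1] showed that the cost per copy can be brought down to the prior-free quantum information cost, on every input sequence. Their parties estimate the joint type of their inputs, and the analysis uses a de Finetti reduction that multiplies the error by $(n+1)^{2|\mathbb X||\mathbb Y|}$. The resulting bounds are nontrivial only when $n$ exceeds $|\mathbb X||\mathbb Y|$, which is exponential in the input length.

We show that the input length plays no role. For a fixed number of messages and fixed error, the number of copies needed is governed, up to a logarithmic term, by the ratio of communication to information. The main tool is a redistribution protocol for unknown product states, described in Section 1.1. Its application to interactive protocols is described in Section 1.2.

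### 1.1 Redistribution of Unknown States

#### 1.1.1 Background and Related Work

**State redistribution.** A sender holds $AC$, a receiver holds $B$, and $R$ purifies their state. Moving $C$ to the receiver asymptotically costs $\frac12 I(C;R|B)$ qubits per copy [8]. One construction combines the decoders of two state merging protocols [9]. One-shot bounds for a known state appear in [10, 12]. The second-order bound of [11] treats the two merging steps separately, and its variances need not be small when $I(C;R|B)$ is small.

**Unknown sources.** Universal state merging is known for compound sources [13] and for large classes of non-i.i.d. sources [14]. These results are asymptotic, with the local dimensions fixed. In our application $A$ and $B$ contain the inputs, so their dimensions must not appear in the bounds.

#### 1.1.2 Results

To reference states $\sigma_{AC}$ and $\tau_{CB}$ we associate the *information observable*
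$$K=\log\sigma_A-\log\sigma_{AC}+\log\tau_B-\log\tau_{CB}.$$
Lin, Kim and Hsieh [15] proved that $K\ge0$. We show that its expectation is an achievable cost, even on states unrelated to $\sigma$ and $\tau$.

**Theorem A (informal summary of Theorem 2).** *Consider an unknown product of at most $2^\kappa$ pure states, with reference states that are $\kappa$-regular (Definition 1). Let $k$ be the total expectation of their information observables. Given an upper bound $b\ge k$, one entanglement-assisted message of $b/2+O(w+\kappa)$ qubits redistributes the state with error $O(\sqrt{\kappa(k+1)}/w)$. The receiver also learns $k$ to within $w$.*

The sender shifts a pointer of width $w$ by her half of $K$, and the receiver later shifts it by his half. Each shift alone may disturb the state badly. We show that the two disturbances nearly cancel, by applying Julia's lemma to an analytic function that the inequality of [15] keeps bounded.

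Smeared measurements of a coding rate go back to [16]. The use of embezzling states to run codes with different entanglement costs in superposition comes from proofs of the quantum reverse Shannon theorem [17].

### 1.2 Compression of Interactive Quantum Protocols

#### 1.2.1 Background and Related Work

**Information and amortized communication.** Classically, information equals amortized communication for a known prior [5]. The prior-free version follows by a minimax argument [6] or by type estimation [4], and second-order terms for a known prior were found in [7].

Quantum information cost was introduced in [2], and its prior-free version in [3]. The one-shot compression of [2] does not depend on the alphabets, but it loses a multiplicative factor polynomial in $r/\varepsilon$. The prior-free compression of [1] has leading constant one, but it depends on the alphabets.

**Why types require many copies.** Two obstacles prevent a sharper analysis of [1] from removing this dependence.

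First, suppose that the $n$ symbols of a sequence are distinct. The uniform distribution on its type class gives it weight $1/n!$, while every i.i.d. distribution gives it weight at most $n^{-n}$. Any de Finetti reduction therefore loses a factor of at least $n^n/n!$.

Second, [1] achieves the information cost of the actual joint type, and this is impossible for small $n$. Let Alice send a copy of her input bit, and let Bob hold $n\le|\mathbb Y|$ fixed, distinct symbols. Every resulting joint type has information cost zero, although Bob has to learn $n$ arbitrary bits.

#### 1.2.2 Results

**Theorem B (informal summary of Theorems 3 and 4).** *Let $\Pi$ be an $r$-message protocol with classical inputs, communication $q$ and prior-free information cost $I$. With arbitrary shared entanglement and variable message lengths, $\Pi^{\otimes n}$ can be simulated with error $\varepsilon$ on every input using $nI+O(\frac r\varepsilon(\sqrt{nI\tilde q}+\tilde q))$ qubits.*

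*Conversely, for $q\ge200$ and $0<I\le(q-1)/4$, some one-message protocol with these parameters requires $nI+\Omega(\sqrt{nIq})$ qubits whenever $n\ge q/I$ and $\varepsilon\le1/80$.*

For the upper bound, we take the reference states from a single worst-case prior and show that they serve every input. This is the idea behind the classical redundancy–capacity theorem [18]. Related tangent observables appear in [14]. What remains unknown is how the cost divides among the $r$ messages. The parties learn this by processing the copies in random batches of doubling size.

The bound improves on [1] in the number of copies and in requiring no symmetry between the copies. For very large $n$, the construction of [1] has features that we do not claim: exponentially small error, one extra message, only maximally entangled states as assistance, and a type-dependent cost.

## 2 Preliminaries

Logarithms are in base 2. Constants hidden in $O(\cdot)$ are absolute unless stated otherwise. All registers are finite-dimensional, and messages consist of qubits. Tensor factors of the identity $\mathbb 1$ are often omitted.

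### 2.1 Standard Tools

We use the following facts.

**(F1) Pauli twirl.** Summing over the Pauli operators $W$ on $C$ gives $\sum_W WZW^\dagger=|C|\,(\mathrm{Tr}_CZ)\otimes\mathbb 1_C$. In particular, $\rho_{CB}\le|C|\,\mathbb 1_C\otimes\rho_B$ for $\rho\ge0$.

**(F2) Operator monotonicity.** If $0<X\le Y$, then $\log X\le\log Y$, and $X^s\le Y^s$ for $0\le s\le1$.

**(F3) Continuity [19].** If $\|\rho-\omega\|_1\le2\eta\le2$, then
$$|H(C|B)_\rho-H(C|B)_\omega|\le2\eta\log|C|+\eta\log(1/\eta)+2\eta .$$

**(F4) Hayashi–Nagaoka inequality [20].** For $0\le S\le\mathbb 1$ and $T\ge0$, with inverses taken on the support,
$$\mathbb 1-(S+T)^{-1/2}S(S+T)^{-1/2}\le2(\mathbb 1-S)+4T .$$

**(F5) Embezzlement [21].** For every $D$ and $\delta>0$ there is a bipartite pure state $\Omega$ with the following property. For each $e\le D$, local unitaries map $\Omega\otimes|0^e\rangle|0^e\rangle$ to within Euclidean distance $\delta$ of $\Omega$ tensored with $e$ EPR pairs.

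**(F6) Julia's lemma, half-plane form [23].** Let $F$ be holomorphic with $\mathrm{Re}\,F\ge0$ on $\mathrm{Re}\,\zeta>0$. Then $\lambda=\lim_{\zeta\downarrow0}\zeta F(\zeta)$ exists in $[0,\infty)$, and $\mathrm{Re}\,F(\zeta)\ge\lambda\,\mathrm{Re}(1/\zeta)$.

### 2.2 Interactive Protocols

A protocol $\Pi$ starts from classical inputs $(x,y)$ in a finite set $\mathbb X\times\mathbb Y$ and a shared pure state. The parties alternate local isometries and messages, with Alice first.

When message $C_i$ is sent, $A_i$ denotes everything its sender keeps and $B_i$ everything its receiver already holds, whichever party is sending. The state at that moment is a pure state $\psi_i^{xy}$ on $A_iC_iB_i$. For a prior $\mu$, put $\rho_i^\mu=\sum_{x,y}\mu(x,y)\psi_i^{xy}$ and let $R$ purify it. Following [2, 3],
$$QIC(\Pi,\mu)=\frac12\sum_iI(C_i;R|B_i)=\frac12\sum_i\big[H(C_i|A_i)+H(C_i|B_i)\big]_{\rho_i^\mu},$$
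and $QIC(\Pi)=\max_\mu QIC(\Pi,\mu)$. This is at most the number of qubits sent.

A *simulation* may use any shared entangled state, and may measure and discard registers. Classical bits count as qubits. The length and direction of each message are determined by shared randomness and by classical bits sent earlier. The *cost* is the largest total number of qubits sent, over all inputs and all runs.

The *error* is at most $\varepsilon$ if, on every input, the output is within trace norm $\varepsilon$ of the entire final state of the simulated protocol, workspaces included.

Under this criterion, a particular protocol can be cheaper to simulate than its information cost. For example, sending a bit and returning it has positive information cost but needs no communication. Our lower bound is therefore a worst-case statement over protocols.

## 3 Information Observables

This section constructs the observables that replace the joint type and bounds their fluctuations.

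### 3.1 One Prior for All Inputs

**Definition 1.** A pair of positive definite states $(\sigma_{AC},\tau_{CB})$ is *$\kappa$-regular* if
$$2^{-\kappa}\sigma_A\le\sigma_{AC}\le2^\kappa\sigma_A,\qquad 2^{-\kappa}\tau_B\le\tau_{CB}\le2^\kappa\tau_B .$$
Put $M_0=\sigma_{AC}\otimes\tau_B^{-1}$ and $M_1=\sigma_A\otimes\tau_{CB}^{-1}$. The *information observable* of the pair is $K=\log M_1-\log M_0$.

**Lemma 1.** *Every $\kappa$-regular pair satisfies $M_0\le M_1\le4^\kappa M_0$ and $0\le K\le2\kappa$.*

*Proof.* The main theorem of [15] states that $\sigma_A^{-1}\otimes\tau_{CB}\le\sigma_{AC}^{-1}\otimes\tau_B$ for all positive definite states $\sigma_{AC}$ and $\tau_{CB}$. Inverting gives $M_0\le M_1$. Regularity gives $M_1\le2^\kappa\sigma_A\otimes\mathbb 1_C\otimes\tau_B^{-1}\le4^\kappa M_0$. The bounds on $K$ follow from (F2). $\square$

**Theorem 1.** *Let $\Pi$ have messages of $q_1,\dots,q_r$ qubits, and let $n\ge1$. Put $\kappa_i=q_i+\log(2n+2)$ and $\tilde q=\sum_i\kappa_i$. There are $\kappa_i$-regular pairs on $A_iC_iB_i$ whose observables satisfy, for every input $(x,y)$,*
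$$\sum_{i=1}^r\langle\psi_i^{xy}|K_i|\psi_i^{xy}\rangle\le2\,QIC(\Pi)+\frac{6\tilde q}{n}.$$

*Proof.* Let $\eta=1/(n+1)$, and write $\pi$ for maximally mixed states. Define
$$\omega_i^\mu=(1-\eta)\rho_i^\mu+\tfrac\eta2\,(\rho_i^\mu)_{A_iB_i}\otimes\pi_{C_i}+\tfrac\eta2\,\pi_{A_iC_iB_i}.$$
Dropping indices, we have
$$\omega_{AC}\ge\tfrac{\eta}{2}2^{-q_i}(\rho_A+\pi_A)\ge2^{-\kappa_i}\omega_A .$$
The upper bound in Definition 1 follows from (F1), and the same reasoning applies on $CB$. So the two marginals of $\omega_i^\mu$ form a $\kappa_i$-regular pair.

Let $\mu^*$ maximize
$$g(\mu)=\sum_i\big[H(C_i|A_i)+H(C_i|B_i)\big]_{\omega_i^\mu},$$
and let $K_i$ be the observable of the marginals of $\omega_i^{\mu^*}$. Then $g(\mu^*)=\sum_i\mathrm{Tr}\,\omega_i^{\mu^*}K_i$.

The states $\omega_i^\mu$ are positive definite and affine in $\mu$. The derivative of $g$ from $\mu^*$ towards the point mass at $(x,y)$ is therefore $\sum_i\mathrm{Tr}\,(\omega_i^{xy}-\omega_i^{\mu^*})K_i$. By maximality it is at most zero. Together with (F3), this gives
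$$\sum_i\mathrm{Tr}\,\omega_i^{xy}K_i\le g(\mu^*)\le2\,QIC(\Pi)+4\eta\tilde q .$$
Finally, $0\le K_i\le2\kappa_i$ implies $\mathrm{Tr}\,\omega_i^{xy}K_i\ge\langle\psi_i^{xy}|K_i|\psi_i^{xy}\rangle-2\eta\kappa_i$. $\square$

### 3.2 Fluctuations Are Bounded by the Mean

A random variable in $[0,2\kappa]$ with mean $k$ has variance at most $2\kappa k$. We need an analogue for
$$W(\theta)=e^{i\theta\log M_1}e^{-i\theta\log M_0}.$$
This is the unitary that the two parties implement together. It differs from $e^{i\theta K}$ because $M_0$ and $M_1$ need not commute.

**Lemma 2.** *Take a $\kappa$-regular pair with $\kappa\ge2$, any unit vector $\psi$ on $ACB$, and $k=\langle\psi|K|\psi\rangle$. For $|\theta|\le1$,*
$$\big|\langle\psi|W(\theta)|\psi\rangle-e^{i\theta k}\big|=O\big(\theta^2\kappa\,(k+2^{-\kappa})\big).$$

The proof is in Appendix A. A Cauchy estimate would give only $O(\theta^2\kappa^2)$. Replacing one factor of $\kappa$ by $k$ is what leads to the optimal second-order term.

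## 4 Redistribution of an Unknown Product State

We now compress a single message.

**Theorem 2.** *Let $\kappa\ge2$ and $m\le2^\kappa$. For $j\le m$, fix $\kappa$-regular pairs on $A_jC_jB_j$ with observables $K_j$. Let $b\ge0$ and $w\ge1$ be integers. There is an entanglement-assisted protocol, depending only on these data, that sends one message of $b/2+O(w+\kappa)$ qubits and has the following property.*

*Let $\psi=\bigotimes_j\psi_j$ be any product of pure states with $k:=\sum_j\langle\psi_j|K_j|\psi_j\rangle\le b$. Then the output is within trace norm*
$$O\big(\sqrt{\kappa(k+1)}\,/\,w\big)$$
*of $\psi$, with every $C_j$ now at the receiver, tensored with a classical random integer $\hat k$. This integer is held by the receiver and satisfies $|\hat k-k|\le w$.*

The protocol uses a version of the two-decoder construction of [9]. This version depends only on two projectors, and it can be run in superposition.

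**Lemma 3.** *Let $\mathbb A$ be a finite set, $s\ge0$ and $0<\eta\le1$. For $a\in\mathbb A$, let $S_a$ on $AC$ and $T_a$ on $CB$ be projectors such that, for some real $\alpha_a$,*
$$\mathrm{Tr}_CS_a\le2^{\alpha_a}\mathbb 1,\qquad\mathrm{Tr}_CT_a\le2^{s-\alpha_a}\mathbb 1 .$$
*There is an entanglement-assisted protocol, made of local isometries and one message of at most $s/2+\log(|\mathbb A|/\eta)+3$ qubits, that moves the label $a$ and the register $C$ to the receiver in the following sense. On any $\Psi=\sum_a|a\rangle\varphi_a$ of norm at most one, its output differs from $\Psi$ tensored with a fixed unit vector by a vector of squared norm*
$$O\Big(\eta+\sum_a\|(\mathbb 1-S_a)\varphi_a\|^2+\sum_a\|(\mathbb 1-T_a)\varphi_a\|^2\Big).$$

The proof is in Appendix B.

*Proof of Theorem 2.* Write $A,C,B$ for the joint registers, and $\sigma,\tau$ for the tensor products of the reference states. They form an $m\kappa$-regular pair.

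**Spectral decomposition.** Let $P_l$ and $Q_l$ be the spectral projectors of $\sigma_A$ and $\sigma_{AC}$ on $[2^l,2^{l+1})$. For $c\in\mathbb Z$, define
$$E_c=\sum_lP_lQ_{l-c},\qquad\text{so that}\qquad E_cE_c^\dagger=\sum_lP_lQ_{l-c}P_l .$$
We have $Q_{l-c}\le2^{c-l}\sigma_{AC}$ and $Q_{l-c}\le2^{l-c+1}\sigma_{AC}^{-1}$. Taking the partial trace of the first inequality, and combining each of the two with regularity, we obtain
$$\mathrm{Tr}_C\,E_cE_c^\dagger\le2^{c+1}\mathbb 1,\qquad\|E_c\|^2\le2^{1+m\kappa-|c|}.\tag{1}$$
Define $E'_c$ in the same way from $\tau_B$ and $\tau_{CB}$. It also satisfies (1).

**The pointer.** The pointer has basis $|a\rangle$, $a\in\mathbb Z$, and shift operator $\mathsf X|a\rangle=|a+1\rangle$. Only finitely many positions will occur. Set
$$\Gamma=\sum_c\mathsf X^{c}\otimes E_c,\qquad\Gamma'=\sum_c\mathsf X^{-c}\otimes E'_c .$$
Under the Fourier transform $\mathsf X\mapsto e^{i\theta}$, these become
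$$e^{i\theta\lfloor\log\sigma_A\rfloor}e^{-i\theta\lfloor\log\sigma_{AC}\rfloor}\qquad\text{and}\qquad e^{-i\theta\lfloor\log\tau_B\rfloor}e^{i\theta\lfloor\log\tau_{CB}\rfloor},\tag{2}$$
so both are unitary.

Let $f$ be the unit vector with $f(u)\propto\max(0,w-|u|)$. Then $\sum_u|f(u+1)-f(u)|^2\le3/w^2$. By Parseval's identity,
$$\frac1{2\pi}\int_{-\pi}^{\pi}\theta^2|\hat f(\theta)|^2\,d\theta=O(w^{-2}).\tag{3}$$

**The projectors.** Put $N=\lceil m\kappa\rceil+2w$ and $\eta=1/((2N+1)w^2)$. For $|a|\le N$, let $S_a$ and $T_a$ be the spectral projectors on $[\eta,\infty)$ of
$$\sum_{c\le a+w}E_cE_c^\dagger\qquad\text{and}\qquad\sum_{c\le b+w-a}E'_cE_c'^\dagger .$$
By (1), $\mathrm{Tr}_CS_a\le2^{a+w+2}/\eta$ and $\mathrm{Tr}_CT_a\le2^{b+w-a+2}/\eta$. Lemma 3 thus applies with $s=b+2w+4+2\log(1/\eta)$. Since $m\le2^\kappa$, its message has $b/2+O(w+\kappa)$ qubits.

> **Protocol 1.**
> 1. The sender prepares the pointer in $f$ and applies $\Gamma$. She measures whether $|a|\le N$, and resets the pointer to $0$ if not.
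> 2. The parties move the pointer and $C$ using Lemma 3.
> 3. The receiver applies $\Gamma'^\dagger$ and measures the pointer to obtain $\hat k$.

**The two shifts nearly cancel.** Let $k_0=\lfloor k\rfloor$ and consider
$$\Psi=\Gamma(f\otimes\psi)=\sum_a|a\rangle F_a\psi,\qquad\Psi'=\Gamma'(\mathsf X^{k_0}f\otimes\psi)=\sum_a|a\rangle F'_a\psi,$$
where $F_a=\sum_uf(u)E_{a-u}$ and $F'_a=\sum_uf(u)E'_{k_0+u-a}$.

Let $v(\theta)$ and $v'(\theta)$ be the unitaries in (2) with the floors removed. Removing the floors changes each by at most $2|\theta|$ in norm. Since operators on disjoint registers commute,
$$v'(\theta)^\dagger v(\theta)=\bigotimes_jW_j(\theta).$$
For numbers in the unit disc, $|\prod_jx_j-\prod_jy_j|\le\sum_j|x_j-y_j|$. Lemma 2 and $m2^{-\kappa}\le1$ therefore give
$$\|v(\theta)\psi-e^{i\theta k}v'(\theta)\psi\|^2\le2\Big|\prod_j\langle\psi_j|W_j(\theta)|\psi_j\rangle-e^{i\theta k}\Big|=O\big(\theta^2\kappa(k+1)\big)$$
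for $|\theta|\le1$. For $|\theta|>1$ the same bound is trivial. Restoring the floors, including the one on $k$, and integrating with (3), we get
$$\|\Psi-\Psi'\|=O(\delta),\qquad\delta:=\sqrt{\kappa(k+1)}/w .\tag{4}$$

**The error.** By (1) and $\sum_uf(u)\le\sqrt{2w}$, the part of $\Psi$ with $|a|>N$ has squared norm at most $8w2^{-w}=O(w^{-2})$.

The Cauchy–Schwarz inequality gives $F_aF_a^\dagger\le\sum_{|u|<w}E_{a-u}E_{a-u}^\dagger$, so $\|(\mathbb 1-S_a)F_a\|^2\le\eta$. Since $k_0\le b$, we likewise have $\|(\mathbb 1-T_a)F'_a\|^2\le\eta$. Hence
$$\sum_{|a|\le N}\|(\mathbb 1-S_a)F_a\psi\|^2\le w^{-2},\qquad\sum_{|a|\le N}\|(\mathbb 1-T_a)F_a\psi\|^2\le2w^{-2}+2\|\Psi-\Psi'\|^2 .$$
By Lemma 3 and (4), the state after Step 2 is within $O(\delta)$ of $\Psi'$. Applying $\Gamma'^\dagger$ to $\Psi'$ gives the product $\mathsf X^{k_0}f\otimes\psi$. Measuring its pointer returns $k_0+u$ with $|u|\le w-1$, which is within $w$ of $k$. $\square$

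## 5 Prior-Free Compression with Few Copies

### 5.1 The Simulation

We allow the $n$ protocols to be different. The case of identical copies has $\mathcal I=n\,QIC(\Pi)$ below.

**Theorem 3.** *Let $\Pi_1,\dots,\Pi_n$ be $r$-message protocols with classical inputs, whose $i$-th messages have at most $q_i$ qubits. Put*
$$\mathcal I=\sum_{j=1}^nQIC(\Pi_j),\qquad\tilde q=\sum_{i=1}^rq_i+r\log(2n+2).$$
*For every $0<\varepsilon\le1$, the product $\Pi_1\otimes\dots\otimes\Pi_n$ has a simulation, in the sense of Section 2.2, with error at most $\varepsilon$ and cost at most*
$$\mathcal I+O\Big(\frac r\varepsilon\big(\sqrt{\mathcal I\tilde q}+\tilde q\big)\Big).$$
*It uses at most $r+2\log(2+\mathcal I/\tilde q)$ messages.*

*Proof.* Pad each $i$-th message to $q_i$ qubits, and apply Theorem 1 to each $\Pi_j$. Fix the inputs. Let $t_{ij}\in[0,2\kappa_i]$ be the expectation of the observable for message $i$ of $\Pi_j$, and let $k_i=\sum_jt_{ij}$. The parties do not know these numbers, but
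$$\sum_ik_i\le2J,\qquad J:=\mathcal I+3\tilde q .\tag{5}$$

Let $L=\lfloor\log(J/\tilde q+1)\rfloor$. For $1\le\ell\le L$, set
$$p_\ell=\frac{2^{\ell-1}}{2^L-1},\qquad w_\ell=\Big\lceil\frac{c_0}{\varepsilon}\,p_\ell^{1/4}\sqrt{\tilde qJ}\Big\rceil,$$
where $c_0\ge1$ is a large absolute constant. Since $J\ge3\tilde q$, we have
$$\tilde q\le p_1J\le3\tilde q,\qquad w_\ell\ge\tilde q,\qquad\sum_\ell p_\ell^{1/4}=O(1).$$

> **Protocol 2.**
> 1. Using shared randomness, the parties assign each $j$ independently to batch $\ell$ with probability $p_\ell$.
> 2. They perform the local isometries of each $\Pi_j$ as prescribed. The $i$-th messages of batch $\ell$ are sent together in round $i+2(\ell-1)$, using Protocol 1 with width $w_\ell$ and bound $b_{i\ell}$.
> 3. For $\ell<L$, the receiver clips the resulting estimate $\hat k_{i\ell}$ to $[0,\lceil2J\rceil]$ and announces it in the next round. The bounds are
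> $$b_{i1}=\lceil2p_1J\rceil+w_1,\qquad b_{i,\ell+1}=2\hat k_{i\ell}+4w_\ell+w_{\ell+1}.$$
> 4. The parties stop if the next message would take the total above the bound (7) below.

Both parties know each $b_{i\ell}$ before it is used, and all transmissions in a given round go in the same direction. There are $r+2(L-1)$ rounds, which is within the claimed bound. Theorem 2 applies to each batch because $n\le2^{\kappa_i}$ and $\kappa_i\ge2$.

**The batches are representative.** Let $k_{i\ell}$ be the sum of $t_{ij}$ over batch $\ell$. It has mean $p_\ell k_i$ and variance at most $2\kappa_ip_\ell k_i$. Call the assignment *balanced* if $|k_{i\ell}-p_\ell k_i|\le w_\ell$ for all $i$ and $\ell$. By Chebyshev's inequality and (5), it is unbalanced with probability at most
$$\sum_\ell\frac{4\tilde q\,p_\ell J}{w_\ell^2}=O(\varepsilon^2/c_0^2).$$

**The ideal run.** Fix a balanced assignment. Suppose that every use of Protocol 1 produces exactly the ideal output described in Theorem 2. Clipping does not increase the estimation error, so $|\hat k_{i\ell}-p_\ell k_i|\le2w_\ell$. Since $p_{\ell+1}=2p_\ell$, it follows that
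$$k_{i\ell}\le b_{i\ell}\le p_\ell k_i+9w_\ell\tag{6}$$
for $\ell\ge2$. For $\ell=1$, (6) follows from (5) and $p_1J\le3\tilde q\le3w_1$.

Each announcement takes $O(\log J)=O(\tilde q)$ bits, because $J\le(n+3)\tilde q$. The total communication in the ideal run is therefore at most
$$\sum_{i,\ell}\Big(\frac{p_\ell k_i}2+O(w_\ell)\Big)\le J+O\Big(\frac r\varepsilon\sqrt{\tilde qJ}\Big).\tag{7}$$
The right-hand side does not depend on the input and has the form claimed. Step 4 enforces it in every run. The ideal run never triggers Step 4, and its output is exact.

**The real run.** Replace the uses of Protocol 1 by their ideal versions one at a time, in chronological order. When a use is replaced, all earlier uses are ideal. Its input is thus the correct product state, and its bound is valid by (6). By Theorem 2, the replacement changes the final state by $O(\sqrt{\kappa_i(k_{i\ell}+1)}/w_\ell)$.

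We average the sum of these errors over assignments. Jensen's inequality, the Cauchy–Schwarz inequality and $r\le\tilde q\le p_\ell J$ give
$$\mathbb E\sum_{i,\ell}\frac{\sqrt{\kappa_i(k_{i\ell}+1)}}{w_\ell}\le\sum_\ell\frac{\sqrt{\tilde q\,(2p_\ell J+r)}}{w_\ell}\le\frac{\sqrt3\,\varepsilon}{c_0}\sum_\ell p_\ell^{1/4}.$$
Including the unbalanced assignments, the total error is $O(\varepsilon/c_0)$. This is at most $\varepsilon$ for a suitable $c_0$. $\square$

### 5.2 Optimality

The second-order term is already necessary for an erasure channel.

**Theorem 4.** *Let $q\ge2$ and $0<I\le(q-1)/4$. There is a protocol $\Pi$ with one message of $q$ qubits and $QIC(\Pi)=I$ that has the following property. For $n\ge q/I$, every simulation of $\Pi^{\otimes n}$ with error at most $1/80$, using any number of messages, has cost at least*
$$nI+\tfrac1{18}\sqrt{nI(q-1)}-4 .$$

*Proof.* Let $d=q-1$ and $p=2I/d\le1/2$. Alice has $x\in\{0,1\}^d$ and Bob has no input. She keeps $x$, prepares
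$$\sqrt p\,|1\rangle|1,x\rangle_C+\sqrt{1-p}\,|0\rangle|0,0^d\rangle_C,$$
and sends $C$. With $h_2$ the binary entropy, $H(C|A)=-h_2(p)$ and $H(C)=h_2(p)+pH(X)$. Hence $QIC(\Pi)=pd/2=I$.

We first recall the guessing bound of [22], in a form that allows variable lengths. Consider a simulation of cost $Q$, one transmitted qubit at a time. Bob's classical registers determine whether the next qubit is incoming. By (F1), his state after receiving a qubit is at most four times the state he would have if that qubit were maximally mixed.

By induction, his final state is at most $4^Q\omega$, for a state $\omega$ independent of the input. He therefore guesses a uniformly random $x^n$ with probability at most $4^Q2^{-dn}$.

In $\Pi^{\otimes n}$, measuring the messages reveals $np+Z$ of the inputs, where $Z$ is a centred binomial variable. Its variance satisfies $s^2\ge np/2\ge1/2$, and $\mathbb EZ^4\le3s^4+s^2\le5s^4$. Hölder's inequality gives
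$$\mathbb E\max(Z,0)=\tfrac12\mathbb E|Z|\ge s/(2\sqrt5).$$
The Paley–Zygmund inequality then gives $\Pr[Z\ge s/9]\ge1/80$.

In the simulation, with probability at least $1/160$, Bob's measurement thus reveals at least $np+s/9$ inputs, all correctly. Guessing the others uniformly, he obtains
$$\tfrac1{160}\,2^{-d(n-np-s/9)}\le4^Q2^{-dn}.$$
So $Q\ge nI+ds/18-4$, and $ds\ge\sqrt{nId}$. $\square$

Theorems 3 and 4 give the following answer to our question.

**Corollary 1.**

1. *There is an absolute constant $c$ with the following property. Let $\Pi$ have classical inputs, $r$ messages, communication $q$ and $QIC(\Pi)=I$, and let $0<\gamma,\varepsilon\le1$. Then $\Pi^{\otimes n}$ has a simulation with error $\varepsilon$ and cost at most $(1+\gamma)nI$ whenever*
$$n\ge c\,\Big(\frac r{\varepsilon\gamma}\Big)^2\,\frac{q+r\log(2n+2)}{I}.$$
2. *Fix $r$ and $0<\varepsilon\le1/80$. Let $q\ge200$, $0<I\le(q-1)/4$ and $q/I\le n\le2^q$. Over protocols with at most $r$ messages, communication $q$ and information cost $I$, the worst-case optimal cost of simulating $n$ copies is $nI+\Theta_{r,\varepsilon}(\sqrt{nIq})$. In this range, achieving $(1+\gamma)nI$ for all such protocols requires $n=\Omega(q/(\gamma^2I))$.*

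## 6 Conclusion

Prior-free compression of a quantum protocol with classical inputs does not require learning the joint type. The parties can fix their reference states in advance and learn a single number for each message, which the redistribution protocol itself supplies. For fixed $r$ and small fixed $\varepsilon$, and in the range of Corollary 1, the worst-case excess over $nI$ has order $\sqrt{nIq}$, whatever the input length.

We have not shown that the factor $r/\varepsilon$ is necessary. It comes from adding up the disturbances caused by the pointers. It also remains open whether the same second-order term can be reached with EPR pairs in place of embezzling states.

## Appendix A. Proof of Lemma 2

Define the entire function
$$h(z)=\langle\psi|M_1^{-z}M_0^{z}|\psi\rangle,\qquad z=s+it .$$
Then $h(0)=1$ and $h'(0)=-\nu$, where $\nu=k\ln2$. Moreover, $\langle\psi|W(\theta)|\psi\rangle=h(-i\theta/\ln2)$.

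We have $|h(z)|\le\|M_1^{-s}M_0^s\|$. Lemma 1 and (F2) therefore give
$$|h(z)|\le1\quad(0\le s\le\tfrac12),\qquad|h(z)|\le2^\kappa\quad(-\tfrac12\le s\le0).\tag{8}$$
If $h$ is constant, then $k=0$ and there is nothing to prove. Otherwise, the maximum principle gives $|h|<1$ on the strip $0<s<1/2$.

**A bound to the right of the imaginary axis.** The map $\zeta=\tan\pi z$ takes this strip conformally onto the right half-plane. As a function of $\zeta$, $F=(1+h)/(1-h)$ has positive real part. By (F6), the limit of $\zeta F$ at zero is finite. This forces $\nu>0$, and the limit equals $2\pi/\nu$. The inequality in (F6) now gives
$$\frac2{|1-h|}\ge\frac{1-|h|^2}{|1-h|^2}=\mathrm{Re}\,F\ge\frac{2\pi}\nu\,\mathrm{Re}\cot\pi z=\frac\pi\nu\cdot\frac{\sin2\pi s}{|\sin\pi z|^2}.$$
We have $|\sin\pi z|\le\pi|z|e^{\pi|t|}$, and $\sin2\pi s\ge4s$ for $0<s\le1/4$. Hence
$$|1-h(z)|\le\frac{\pi\nu}{2s}\,|z|^2e^{2\pi|t|}\qquad(0<s\le\tfrac14).\tag{9}$$

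**Interpolation to the axis.** Let $s_0=1/(2\kappa)\le1/4$, and define
$$G(z)=e^{z^2}\,\frac{h(z)-1+\nu z}{z^2}.$$
This function is entire, and by (8) it is bounded on $-1/2\le s\le s_0$.

On the line $s=s_0$, (9) gives $|G|=O(\kappa k)$, since $e^{-t^2+2\pi|t|}$ is bounded. On the line $s=-1/2$, (8) and $k\le2\kappa$ give $|G|=O(2^\kappa)$.

Put $\beta=c_1\kappa(k+2^{-\kappa})$, with $c_1$ a large absolute constant. Then $|G|\le\beta$ on the first line and $|G|\le4^\kappa\beta$ on the second. By the three-lines theorem,
$$|G(it)|\le\beta\,(4^\kappa)^{s_0/(s_0+1/2)}\le4\beta .$$
Taking $t=-\theta/\ln2$ with $|\theta|\le1$ gives
$$|\langle\psi|W(\theta)|\psi\rangle-1-i\theta k|=O(\theta^2\beta).$$
Finally, $|e^{i\theta k}-1-i\theta k|\le\theta^2k^2/2\le\theta^2\kappa k$. $\square$

## Appendix B. Proof of Lemma 3

**A decoder built from one projector.** Let $C=C_1C'$ have $D$ qubits, of which $C_1$ has $e$. Let $T$ be a projector on $CB$ with $\mathrm{Tr}_CT\le2^\beta\mathbb 1$. For a Clifford unitary $U$ on $C$, put
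$$T'=UTU^\dagger,\qquad\Sigma=\sum_WWT'W^\dagger,$$
where $W$ ranges over the $4^e$ Pauli operators on $C_1$. With $\Sigma^0$ the support projector of $\Sigma$, define
$$\Lambda=\Sigma^{-1/2}T'\Sigma^{-1/2}+4^{-e}(\mathbb 1-\Sigma^0).$$
By (F1), $\Sigma$ acts trivially on $C_1$. Hence $\sum_WW\Lambda W^\dagger=\mathbb 1$, which gives $0\le\Lambda\le\mathbb 1$ and $2^e\,\mathrm{Tr}_{C_1}\Lambda=\mathbb 1$.

Let $\tilde C_1$ and $C_1^*$ be fresh copies of $C_1$, and let $\Phi$ denote $e$ EPR pairs. The last identity shows that
$$V_U:\ \chi_{C'B}\longmapsto2^e\,(U^\dagger\sqrt\Lambda)_{\tilde C_1C'B}\,\big(\Phi_{\tilde C_1C_1^*}\otimes\chi\big)$$
is an isometry.

Let $\varphi$ be any vector on $ACB$. The contraction of $\langle\Phi|_{C_1C_1^*}$ with $|\Phi\rangle_{\tilde C_1C_1^*}$ is $2^{-e}$ times the identity map from $C_1$ to $\tilde C_1$. So the overlap of $V_UU\varphi$ with $\Phi_{C_1C_1^*}\otimes\varphi$ equals $\langle\varphi|U^\dagger\sqrt\Lambda\,U|\varphi\rangle$. Using $\sqrt\Lambda\ge\Lambda$ and (F4), we get
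$$\|V_UU\varphi-\Phi\otimes\varphi\|^2\le4\|(\mathbb 1-T)\varphi\|^2+8\langle\varphi|U^\dagger(\Sigma-T')U|\varphi\rangle .\tag{10}$$
A uniformly random Clifford unitary conjugates each nonidentity Pauli operator to a uniformly random one, up to sign. By (F1),
$$\mathbb E_U\,U^\dagger(\Sigma-T')U\le\frac{4^e-1}{4^D-1}\,2^{D+\beta}\,\mathbb 1\le2^{2e+\beta-D}\,\mathbb 1 .\tag{11}$$

**Redistribution for one label.** Pad $C$ with qubits in $|0\rangle$, and tensor the projectors with $|0\rangle\langle0|$. Their partial traces do not change, so we may take $D$ as large as we like. For a label $a$, set
$$e_1=\Big\lfloor\frac{D-(s-\alpha_a)-\log(1/\eta)}2\Big\rfloor,\qquad e_2=\Big\lfloor\frac{D-\alpha_a-\log(1/\eta)}2\Big\rfloor .$$
These are nonnegative for large $D$. Split $C=C_1C_2C_3$, with $e_1$ qubits in $C_1$ and $e_2$ in $C_2$. The number of qubits in $C_3$ then lies between $0$ and $s/2+\log(1/\eta)+2$.

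We apply the construction twice, with the same $U$.

- From $S_a$ we get an isometry $V_U^A$ on $AC_1C_3$. It approximately maps $U\varphi_a$ to $\Phi_{C_2C_2^*}\otimes\varphi_a$, with the recovered $C$ at the sender.
- From $T_a$ we get an isometry $V_U^B$ on $C_2C_3B$. It approximately maps $U\varphi_a$ to $\Phi_{C_1C_1^*}\otimes\varphi_a$, with the recovered $C$ at the receiver.

In both cases the right-hand side of (11) is at most $\eta$.

Extend $V_U^A$ to a unitary by adding ancillas in $|0\rangle$. The parties start with $e_2$ EPR pairs, with $C_2^*$ at the sender and $C_2$ at the receiver. The sender applies the inverse of this unitary and sends $C_3$. The receiver then applies $V_U^B$.

They end with $\varphi_a$, now with $C$ at the receiver, together with $e_1$ EPR pairs. By (10), (11) and the triangle inequality, the mean squared error over $U$ is
$$O\big(\eta\|\varphi_a\|^2+\|(\mathbb 1-S_a)\varphi_a\|^2+\|(\mathbb 1-T_a)\varphi_a\|^2\big).\tag{12}$$

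**Superposition of labels.** The parties share a normalized state proportional to $\sum_U|U\rangle|U\rangle$, and an embezzling state $\Omega$ of accuracy $\sqrt\eta$. Controlled on $a$ and $U$, they embezzle $e_2$ pairs, run the protocol above, and return the $e_1$ resulting pairs to $\Omega$. All work registers and the message register have fixed sizes, with unused qubits in $|0\rangle$.

Apart from the message, the two parties act on disjoint registers. The sender can therefore perform all of her operations first, and then send $a$ together with $C_3$. This takes at most $s/2+\log(|\mathbb A|/\eta)+3$ qubits.

In the ideal output, the auxiliary registers hold the two shared states and blank qubits, independently of $a$. The error vectors for different pairs $(a,U)$ are orthogonal, and embezzlement adds $O(\eta\|\varphi_a\|^2)$ to (12). Summing over $a$ proves the lemma. $\square$
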